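# TWO TRACE IDENTITIES: AN ELEMENTARY PROOF OF THE OVERLAP LAW FOR RIDGE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The effect of training noise on test loss depends on how the eigenspaces of two operators are aligned. *Beyond Spectra* (Anonymous, n.d.) develops this principle into an exact asymptotic formula for Gaussian ridge regression under arbitrary covariate shift, which it proves with operator-valued free probability and complex dynamics. This note proves the same theorem from scratch in about a page. The self-consistent equation and its derivative each have an exact counterpart in every sample. The first traps the deterministic solution among a family of quadratic forms, and the second is linear in the one remaining unknown. The only probabilistic estimate needed is a moment bound for a sum of independent variables. Convergence holds in mean and almost surely, without bounds on operator norms. The source's other two theorems are also proved, the free transfer law directly from the definition of freeness.

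## 1 INTRODUCTION

Label noise displaces a fitted parameter in directions set by the training data, and the test loss penalizes those directions according to its own curvature. Anonymous (n.d.), called *the source* below, describes this interaction in three theorems, whose numbering I keep. Theorem 1, the fluctuation law, expands a trace in two eigenbases. Its proof is already immediate, and I claim no improvement on it. Theorem 2 shows that overlaps compose under free noise. Theorem 3 evaluates the fluctuation law for high-dimensional ridge regression. It carries most of the source's technical work, and I treat it as the main theorem.

Formulas of this kind for covariate shift also appear in Canatar et al. (2021), Tripuraneni et al. (2021) and Patil et al. (2024). The usual rigorous route finds a deterministic equivalent for the sample resolvent and then differentiates it in the ridge parameter. The source obtains the equivalent from a $5\times5$ linearization, asymptotic operator-valued freeness, subordination and the Denjoy–Wolff theorem. Stark & Dörnemann (2026) obtain it for more general designs from fluctuation and bias bounds for a Stieltjes transform, together with an averaging lemma. The shortest related proofs I know are those of Yaskov (2015) and Benaych-Georges (2022). They treat the Marchenko–Pastur law and the Ledoit–Péché trace relation respectively, and both import a concentration result for resolvent traces. Neither covers a general test covariance or the derivative needed here.

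A second tradition deletes a feature instead of a sample, and I borrow its algebra. The first trace identity below is classical (Silverstein & Bai, 1995; Tse & Hanly, 1999). Bartlett et al. (2020) use the same expression for the variance of a coordinate to obtain bounds up to constant factors. Closest in spirit are Simon et al. (2021), who derive the ridge risk from a conservation law, feature deletion and sign symmetry, in a calculation they describe as nonrigorous. Comparing a fixed point with the extremes of a family of quadratic forms is a device I know from Couillet et al. (2015). What this note adds is a short rigorous way to close the calculation, using two exact identities on each sample.

The transfer law expresses the Markov property of free noise (Biane, 1998; Voiculescu, 2001). Overlap measures in this setting are studied by Février et al. (2024). The orthogonality behind my proof of it is standard in free probability, and it turns out to be all that the law requires.

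## 2 CONTRIBUTIONS

1. **An elementary proof of the covariate shift theorem.** The proof uses no random matrix theorem, complex variable or concentration inequality for traces, and it never differentiates a limit (3.2, Appendix C).
2. **Explicit, weak hypotheses.** Bounded normalized traces suffice for convergence of the mean. A bounded second moment of the test spectrum also gives almost sure convergence (3.2).
3. **A direct proof of the transfer law.** One use of the definition of freeness replaces the source's linearization, subordination and smoothing (3.1.2, Appendix B).

## 3 RESULTS

### 3.1 FOUNDATIONS

Write $\bar{\operatorname{tr}}=\frac1d\operatorname{tr}$. For symmetric $d\times d$ matrices $A,B$ with eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$, the *overlap measure* is

$$\mu_{A,B}=\frac1d\sum_{i,j}(u_i\cdot u'_j)^2\,\delta_{(\lambda_i,\lambda'_j)}.$$

With $\tau=\bar{\operatorname{tr}}$, expansion in the two eigenbases gives

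$$\tau[f(A)g(B)]=\iint f(a)\,g(b)\,\mu_{A,B}(da,db).\tag{1}$$

The marginals are the spectral measures $\mu_A,\mu_B$. The *overlap function* $O_{A,B}$ is the density of $\mu_{A,B}$ with respect to $\mu_A\otimes\mu_B$. At a pair of eigenvalues it equals $d$ times the mean squared cosine between the corresponding eigenvectors. As in the source, (1) for bounded Borel $f,g$ also defines $\mu_{A,B}$ for self-adjoint elements of a tracial $W^*$-probability space $(\mathcal M,\tau)$.

#### 3.1.1 The mean loss increment is an overlap integral

In the quadratic model, a random displacement $\Delta w$ changes the test loss by

$$\Delta\mathcal L=\tfrac1d\,z_{\rm test}\cdot\Delta w+\tfrac1{2d}\,\Delta w^\top H_{\rm test}\Delta w,$$

where $z_{\rm test}$ and $H_{\rm test}$ are fixed.

**Theorem 1 (Fluctuation law).** *If $\Delta w$ has mean zero and covariance $C_{\rm train}$, then*

$$\mathbb E[\Delta\mathcal L]=\tfrac12\bar{\operatorname{tr}}[H_{\rm test}C_{\rm train}]=\tfrac12\iint\lambda_1\lambda_2\,O_{H_{\rm test},C_{\rm train}}(\lambda_1,\lambda_2)\,\mu_{H_{\rm test}}(d\lambda_1)\,\mu_{C_{\rm train}}(d\lambda_2).$$

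*Proof.* The linear term has mean zero, and the mean of the quadratic term is the displayed trace. Apply (1). □

#### 3.1.2 Overlaps compose under free noise

Call an element of $\mathcal M$ *centered* if its trace is zero. To say that $X$ is *free* from $A,B$ means that every product of centered elements, taken alternately from the von Neumann algebras $W^*(A,B)$ and $W^*(X)$, is centered.

**Theorem 2 (Transfer law).** *Let $A,B$ be self-adjoint, let $X$ be free from $A,B$, and let $\hat B\in W^*(B,X)$ be self-adjoint. Disintegrate $\mu_{A,B}(da,db)=k(b,da)\,\mu_B(db)$. Then*

$$\mu_{A,\hat B}(da,d\hat b)=\int_b k(b,da)\,\mu_{B,\hat B}(db,d\hat b).\tag{2}$$

*In particular, if the densities $O_{A,B}$ and $O_{B,\hat B}$ exist, then so does $O_{A,\hat B}$, and almost everywhere*

$$O_{A,\hat B}(a,\hat b)=\int O_{A,B}(a,b)\,O_{B,\hat B}(b,\hat b)\,\mu_B(db).\tag{3}$$

Since $W^*(B,X)$ contains the inverses of its invertible elements, this includes the source's rational expressions $\hat B=F(B,X)$. Equation (2) covers the singular overlaps that the source interprets as distributions. The proof is in Appendix B.

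### 3.2 POPULATION OVERLAPS DETERMINE THE RIDGE INCREMENT

Let $\Sigma=\Sigma_{\rm train}$ and $T=\Sigma_{\rm test}$ be deterministic positive semidefinite $d\times d$ matrices. The model is that of the source's Appendix C. The rows of $X\in\mathbb R^{m\times d}$ are independent $\mathcal N(0,\Sigma)$ vectors, and $y=Xw_*/\sqrt d+\xi$ with independent noise $\xi\sim\mathcal N(0,\sigma^2I)$. For $\lambda>0$ the losses are

$$\mathcal L_{\rm train}(w)=\tfrac1{2m}\big\|y-\tfrac1{\sqrt d}Xw\big\|^2+\tfrac\lambda{2d}\|w\|^2,\qquad \mathcal L_{\rm test}(w)=\tfrac1{2d}(w-w_*)^\top T(w-w_*).$$

Put $\alpha=m/d$ and $S=X^\top X/m$. The noise moves the minimizer by $\Delta w=\frac{\sqrt d}{m}(S+\lambda)^{-1}X^\top\xi$, so Theorem 1 gives

$$V:=\mathbb E_\xi[\Delta\mathcal L]=\frac{\sigma^2}{2\alpha}\,\bar{\operatorname{tr}}[TC],\qquad C:=S(S+\lambda)^{-2}.\tag{4}$$

The effective regularization is $\tilde\lambda=\lambda/r$. Here $r$, the source's $r(-\lambda)$, is the unique positive solution of

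$$r=\Big(1+\frac1\alpha\int\frac{t}{\lambda+tr}\,\mu_\Sigma(dt)\Big)^{-1}.\tag{5}$$

**Theorem 3 (Covariate shift).** *Let $m,d\to\infty$ with $\alpha,\lambda,\sigma$ fixed and with $\bar{\operatorname{tr}}\,\Sigma$ and $\bar{\operatorname{tr}}\,T$ bounded. Set*

$$V_\star=\frac{\sigma^2}{2\alpha}\,\frac{d\tilde\lambda}{d\lambda}\iint\lambda_1\frac{\lambda_2}{(\lambda_2+\tilde\lambda)^2}\,O_{T,\Sigma}(\lambda_1,\lambda_2)\,\mu_T(d\lambda_1)\,\mu_\Sigma(d\lambda_2).\tag{6}$$

*Then $\mathbb E_{X,\xi}[\Delta\mathcal L]-V_\star\to0$. If $\bar{\operatorname{tr}}\,T^2$ is also bounded, then $V-V_\star\to0$ almost surely.*

The two conclusions cover both readings of the source's expectation, with and without averaging over the inputs. The source leaves its growth assumptions implicit. Those above follow from either bounded operator norms or convergence of moments, the usual settings for asymptotic freeness. The covariances may be singular and need not commute. If their overlap measures converge, one may use the limiting measure in (5) and (6) (Appendix D).

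#### 3.2.1 Two trace identities replace the resolvent limit

*Proof sketch.* In an eigenbasis of $\Sigma$, the columns of $X$ are independent and symmetric. Their symmetry makes the off-diagonal entries of $C$ negligible in (4). Each diagonal entry is a function of two quadratic forms $a_j,b_j$ in column $j$, and the law of large numbers makes these nearly the same for all $j$.

To find their values, put $R=(\lambda+XX^\top/m)^{-1}$ and take traces in

$$R\,R^{-1}=I,\qquad R^2R^{-1}=R.$$

The first identity forces $1/\tilde\lambda$ to lie between the smallest and largest of $\frac1m\operatorname{tr}R,a_1,\dots,a_d$. The second is then a linear equation for the common value of the $b_j$. Appendix C gives the complete proof. □

The table shows which steps are removed.

| Task | The source | Sample deletion or Stein's formula | This proof |
|---|---|---|---|
| Remove the randomness | Asymptotic operator-valued freeness | Concentration of resolvent traces, plus an approximate equation | Moments of an independent sum |
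| Identify $\tilde\lambda$ | Subordination, Denjoy–Wolff, analytic continuation | Stability or uniqueness for that equation | It lies between a minimum and a maximum |
| Produce $d\tilde\lambda/d\lambda$ | Differentiate the limit | Exchange limit and derivative | A second exact identity |
| Allow any $T$ | Enlarge the linearization | Matrix-valued error bound | Flip the signs of columns |

## 4 DISCUSSION

Both proofs discard the part of the test operator that the noise cannot detect. Freeness does this in Theorem 2, and sign symmetry does it in Theorem 3. What remains of the ridge problem involves only nonnegative scalars. Relative errors therefore pass through every step unaided, which is why no operator norm bound is needed.

The argument uses the Gaussian design to make the columns independent after a rotation. It does not replace the cited results on non-Gaussian designs or convergence rates. Nor does it give the resolvent at complex arguments, which the source also uses to plot sample overlap functions. The source's ridgeless formulas for the increment are limits of (6) as $\lambda\to0$, so they follow as before.

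## REFERENCES

Anonymous. Beyond spectra: Eigenvector overlaps in loss geometry. Manuscript under double-blind review, n.d.

Peter L. Bartlett, Philip M. Long, Gábor Lugosi, and Alexander Tsigler. Benign overfitting in linear regression. *PNAS*, 117(48):30063–30070, 2020.

Florent Benaych-Georges. A short proof of Ledoit–Péché's RIE formula for covariance matrices, 2022. arXiv:2201.05690.

Philippe Biane. Processes with free increments. *Mathematische Zeitschrift*, 227:143–174, 1998.

Abdulkadir Canatar, Blake Bordelon, and Cengiz Pehlevan. Out-of-distribution generalization in kernel regression, 2021. arXiv:2106.02261.

Romain Couillet, Frédéric Pascal, and Jack W. Silverstein. The random matrix regime of Maronna's M-estimator with elliptically distributed samples. *Journal of Multivariate Analysis*, 139:56–78, 2015.

Maxime Février, Alexandru Nica, and Kamil Szpojankowski. Free denoising via overlap measures and c-freeness techniques, 2024. arXiv:2412.20792.

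Pratik Patil, Jin-Hong Du, and Ryan J. Tibshirani. Optimal ridge regularization for out-of-distribution prediction, 2024. arXiv:2404.01233.

Jack W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54(2):175–192, 1995.

James B. Simon, Madeline Dickens, Dhruva Karkada, and Michael R. DeWeese. The eigenlearning framework: A conservation law perspective on kernel regression and wide neural networks, 2021. arXiv:2110.03922.

Thomas Stark and Nina Dörnemann. Quantitative resolvent calculus for sample covariance matrices, 2026. arXiv:2610.33087.

Nilesh Tripuraneni, Ben Adlam, and Jeffrey Pennington. Covariate shift in high-dimensional random feature regression, 2021. arXiv:2111.08234.

David N. C. Tse and Stephen V. Hanly. Linear multiuser receivers: Effective interference, effective bandwidth and user capacity. *IEEE Transactions on Information Theory*, 45(2):641–657, 1999.

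Dan Voiculescu. Analytic subordination consequences of free Markovianity, 2001. arXiv:math/0109211.

Pavel Yaskov. A short proof of the Marchenko–Pastur theorem, 2015. arXiv:1506.04922.

## A USE OF LANGUAGE MODELS

This note, including its proofs, was written by a language model.

## B PROOF OF THE TRANSFER LAW

Fix a bounded Borel function $f$, and put

$$\bar f(b)=\int f(a)\,k(b,da),\qquad h=f(A)-\bar f(B)\in W^*(A,B).$$

By (1), $h\,p(B)$ is centered for every polynomial $p$, including $p=1$.

The unital $*$-algebra generated by $B$ and $X$ is spanned by $1$ and the products $W$ whose factors are alternately centered polynomials in $B$ and centered polynomials in $X,X^*$. To see this, split each factor of a word into its trace and its centered part, and induct on the length.

For such a $W$, the product $hW$ is again alternating with centered factors. Indeed, either $h$ is a new first factor, or it merges with a first factor $p(B)$ into the centered element $h\,p(B)$. Freeness gives $\tau[hW]=0$. By linearity and ultraweak continuity of $\tau$, this holds for every $W\in W^*(B,X)$.

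Taking $W=g(\hat B)$ with $g$ bounded and Borel yields

$$\tau[f(A)g(\hat B)]=\tau[\bar f(B)g(\hat B)].$$

By (1), this is (2). Substituting $k(b,da)=O_{A,B}(a,b)\,\mu_A(da)$ and the density of $\mu_{B,\hat B}$ gives (3). □

Only bounded functions of $\hat B$ were used, so the proof also covers unbounded self-adjoint $\hat B$ affiliated with $W^*(B,X)$.

## C PROOF OF THE COVARIATE SHIFT THEOREM

Rotate coordinates so that $\Sigma=\operatorname{diag}(t_1,\dots,t_d)$. Column $j$ of $X/\sqrt m$ is then $\sqrt{t_j}\,v_j$, where the $v_j\sim\mathcal N(0,I_m/m)$ are independent. The letter $c$ denotes absolute constants. One standard estimate is needed.

**Lemma.** *For a symmetric matrix $M$ and a standard Gaussian vector $g$,*

$$\mathbb E\,(g^\top Mg-\operatorname{tr}M)^6\le c\,\|M\|_F^6.$$

*If $M$ has zero diagonal, such a bound also holds for a vector $\epsilon$ of independent uniform signs.*

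*Proof.* Diagonalize $M$ and expand $\mathbb E\big(\sum_i\mu_i(g_i^2-1)\big)^6$. Terms in which some index occurs exactly once vanish. The rest are bounded using $\sum_i|\mu_i|^k\le\|M\|_F^k$ for $k\ge2$. For the second claim, take $\epsilon_i=\operatorname{sign}g_i$ and apply Jensen's inequality to $\mathbb E[g^\top Mg\mid\epsilon]=\frac2\pi\,\epsilon^\top M\epsilon$. □

### C.1 The population equations

Put $a_\star=r/\lambda=1/\tilde\lambda$. Equation (5) reads

$$\lambda a_\star+\frac1m\sum_{j=1}^d\frac{t_ja_\star}{1+t_ja_\star}=1.\tag{7}$$

As a function of $a_\star\geq 0$, the left side vanishes at zero and has derivative between $\lambda$ and $\lambda+\frac1m\operatorname{tr}\Sigma$. So the positive root exists, is unique, is smooth in $\lambda$, and is bounded away from zero uniformly in $d$.

Set $b_\star=-da_\star/d\lambda=\tilde\lambda^{-2}\,d\tilde\lambda/d\lambda$. Differentiating (7) gives

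$$b_\star\Big(\lambda+\frac1m\sum_{j=1}^d\omega_j\Big)=a_\star,\qquad \omega_j:=\frac{t_j}{(1+t_ja_\star)^2}.\tag{8}$$

Since $b_\star\omega_j=\frac{d\tilde\lambda}{d\lambda}\,t_j/(t_j+\tilde\lambda)^2$, equation (1) turns (6) into

$$V_\star=\frac{\sigma^2}{2\alpha}D_\star,\qquad D_\star:=\frac1d\sum_jT_{jj}\,b_\star\omega_j.\tag{9}$$

### C.2 The sample equations

Let $R=(\lambda+\sum_jt_jv_jv_j^\top)^{-1}$, and let $R_j$ be the same inverse with term $j$ omitted. Define

$$a_0=\tfrac1m\operatorname{tr}R,\qquad b_0=\tfrac1m\operatorname{tr}R^2,\qquad a_j=v_j^\top R_jv_j,\qquad b_j=v_j^\top R_j^2v_j\quad(1\le j\le d).$$

From $R^{-1}R_jv_j=(1+t_ja_j)v_j$ we get $Rv_j=R_jv_j/(1+t_ja_j)$. Also $X^\top R=(S+\lambda)^{-1}X^\top$, so $C=\frac1mX^\top R^2X$. Hence

$$C_{jj}=t_j\|Rv_j\|^2=\frac{t_jb_j}{(1+t_ja_j)^2}.\tag{10}$$

Applying $\frac1m\operatorname{tr}$ to $RR^{-1}=I$ and $R^2R^{-1}=R$ gives the exact identities

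$$\lambda a_0+\frac1m\sum_{j=1}^d\frac{t_ja_j}{1+t_ja_j}=1,\tag{11}$$

$$\lambda b_0+\frac1m\sum_{j=1}^dC_{jj}=a_0.\tag{12}$$

Next, almost surely,

$$\max_j|a_j-a_0|\to0,\qquad\max_j|b_j-b_0|\to0.\tag{13}$$

To see this, let $k\in\{1,2\}$. The matrix $R_j^k$ is independent of $v_j$, and $\|R_j^k\|_F\le\sqrt m\,\lambda^{-k}$. The Lemma gives

$$\mathbb E\sum_{j=1}^d\Big(v_j^\top R_j^kv_j-\tfrac1m\operatorname{tr}R_j^k\Big)^6\le c\,\lambda^{-6k}\,d\,m^{-3}=O(d^{-2}).$$

This is summable in $d$, so the sum inside the expectation tends to zero almost surely. Moreover, $R_j^k-R^k$ has rank at most $k$ and operator norm at most $\lambda^{-k}$, so its trace is bounded. This proves (13).

### C.3 Comparison

Fix an outcome on which (13) holds. Write $x_j\sim x'_j$ if $x_j=(1+o(1))\,x'_j$ uniformly in $j$. This relation is preserved by products, by quotients, and by sums of any number of nonnegative terms.

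The left side of (11) is nondecreasing in each $a_j$ and strictly increasing in $a_0$. By (7), it equals $1$ when all of them are replaced by $a_\star$. They therefore cannot all exceed $a_\star$, nor all fall below it:

$$\min_{0\le j\le d}a_j\le a_\star\le\max_{0\le j\le d}a_j.$$

As $a_\star$ is bounded away from zero, (13) gives $a_j\sim a_\star$ for $0\le j\le d$. By Cauchy–Schwarz $b_0\ge a_0^2$, so (13) also gives $b_j\sim b_0$. Thus $C_{jj}\sim b_0\omega_j$ by (10), and (12) becomes

$$b_0\Big(\lambda+\frac1m\sum_j\omega_j\Big)\sim a_\star.$$

Comparison with (8) shows that $b_0\sim b_\star$. Consequently

$$C_{jj}\sim b_\star\omega_j.\tag{14}$$

### C.4 The test covariance

Split $\bar{\operatorname{tr}}[TC]=D+N$, where

$$D=\frac1d\sum_jT_{jj}C_{jj},\qquad N=\frac1d\sum_{i\ne j}T_{ij}C_{ij}.$$

Since $T_{jj}\ge0$, (14) gives $D\sim D_\star$ almost surely. Since $\|C\|\le1/\lambda$, we always have $0\le D\le\bar{\operatorname{tr}}\,T/\lambda$. So the deterministic sequence $D_\star$ is bounded too, and $D-D_\star\to0$ almost surely. By bounded convergence it also tends to zero in mean.

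Now multiply the columns of $X$ by independent uniform signs $\epsilon_j$. This preserves the law of $X$ and sends $C_{ij}$ to $\epsilon_i\epsilon_jC_{ij}$. Therefore $N$ has the law of $\epsilon^\top M\epsilon$, where $M_{ij}=\frac1dT_{ij}C_{ij}\mathbf 1_{i\ne j}$ is independent of $\epsilon$. In particular $\mathbb EN=0$. Together with (4) and (9), this proves the first assertion of Theorem 3.

Finally, $\|M\|_F^2\le\bar{\operatorname{tr}}\,T^2/(\lambda^2d)$. If $\bar{\operatorname{tr}}\,T^2$ is bounded, the Lemma gives $\mathbb EN^6=O(d^{-3})$. This is summable, so $N\to0$ almost surely, which proves the second assertion. □

## D LIMITING MEASURES

This deterministic remark is needed only to state (6) with limiting measures. Assume all the bounds in Theorem 3, and suppose that $\mu_{T,\Sigma}$ converges weakly to $\nu$.

The left side of (7), as a function of its unknown, converges pointwise to the corresponding strictly increasing function for the second marginal of $\nu$. Hence $a_\star$ converges to the positive root of the limiting equation. The functions $t\mapsto t/(1+ta_\star)^2$ then converge uniformly on $[0,\infty)$ to a bounded continuous function. By (8), $b_\star$ converges to its counterpart for $\nu$.

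The bound on $\bar{\operatorname{tr}}\,T^2$ makes the factor $\lambda_1$ in (6) uniformly integrable. Thus $V_\star$ converges to (6) with $\nu$ in place of $O_{T,\Sigma}\,\mu_T\otimes\mu_\Sigma$, and with $\tilde\lambda$ computed from the second marginal of $\nu$.
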